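# Algebraic Lower Bounds for High-Dimensional Closest Pair under $L_\tau$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Closest Pair problem asks for two points at minimum distance among $n$ given points in $\mathbb R^d$. We study its exact complexity for real inputs of very high dimension. The model is the algebraic computation tree with roots of bounded index, which covers the corresponding real RAM without the floor function.

For every fixed rational $\tau>1$ that is not an integer, we prove that $L_\tau$ Closest Pair requires $\Omega(nd\min\{n,d\})$ steps, even with bounded-error randomization. Thus brute force is optimal when $d\ge n$.

For every fixed integer $\tau\ge2$ and $d=n^r$ with $r\ge1$, we prove a deterministic lower bound of $\Omega(n^{\omega(1,r,1)})$, where $\omega(1,r,1)$ is the rectangular matrix multiplication exponent. Our randomized bound is smaller by a factor of $\log n$, and the exponent is tight for even $\tau$. Together with the recently announced theorem $\omega=9/4$, this refutes, in our model, the 1976 conjecture of Bentley and Shamos that Euclidean Closest Pair in $\mathbb R^n$ takes $O(n^2\log n)$ time.

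For odd $\tau\ge3$ and $d\ge n$, we also bound the deterministic complexity from below by the border rank of a weighted dominance product.

## 1 Introduction

The search for a closest pair is as old as computational geometry. We measure distances in the $L_\tau$ metric, $\|p-p'\|_\tau=(\sum_{k=1}^d|p[k]-p'[k]|^\tau)^{1/\tau}$, and consider two problems.

> **Closest Pair:** For a set $S$ of $n$ points in $\mathbb R^d$, report two of its points whose distance is smallest.
>
> **Closest Pair Decision:** For such a set and a number $\delta>0$, decide whether some two of its points are within distance $\delta$.

In fixed dimension the algebraic complexity is $\Theta(n\log n)$, by the algorithm of Bentley and Shamos [3] and the lower bound of Ben-Or [2]. Bentley and Shamos also conjectured that $O(n^2\log n)$ time suffices for $L_2$ when $d=n$; see [10, 13].

In high dimension the known running times depend on the metric. Brute force takes $O(n^2d)$ steps. Indyk, Lewenstein, Lipsky and Porat [13] used matrix multiplication for even $\tau$, and gave slower subcubic algorithms for $L_1$ and $L_\infty$. Gold and Sharir [10] solved the $L_\infty$ problem through the dominance product of Matoušek [17] and Yuster [23]. They noted that its decision version needs only $O(nd\log n)$ comparisons, and that odd and fractional exponents lag behind even ones.

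Much less is known from below. Fine-grained hypotheses give conditional bounds of $n^{2-o(1)}$ [7, 14], which for $d=n$ do not exceed the input size. We know of no earlier unconditional bound that exceeds the input size by a polynomial factor. The difficulty is that a closest-pair algorithm need not compute the distances, so lower bounds for computing them do not apply directly.

We overcome this by running the algorithm on an input in which many pairs are almost tied. A single computation path must then certify many inequalities at once. The logarithmic derivatives of the values it tests form an invertible system of equations for the tied distances. The degree of this system gives our bound for fractional $\tau$, and its second derivatives give our bound for integer $\tau$. For odd $\tau$, the second derivatives contain the following problem.

> **Weighted Dominance Product:** Fix points $p_1,\dots,p_n\in\mathbb R^d$. Given weights $u_{ik},v_{jk}$, compute
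> $$W[i,j]=\sum_{k:\,p_i[k]\le p_j[k]}u_{ik}v_{jk}\qquad\text{for all } i,j.$$

Unit weights give the ordinary dominance product.

Several ingredients come from earlier work. Lickteig [15, 16] extended degree bounds and matrix multiplication bounds to trees that test membership in an algebraic variety; see also [6]. Our deterministic Euclidean bound is a geometric form of his results on testing matrix identities. Randomized trees need a different argument, since a matrix product can be verified in quadratic time [9]. For these we borrow the method of flipping infinitesimals and differentiating the tests from Grigoriev [11] and Grigoriev et al. [12], who used it for hyperplane arrangements. Shamos and Yuval [19] counted independent square roots to bound the cost of computing an average distance. Our device for separating points of the same color is a polar pair in the sense of [7].

### 1.1 Preliminaries

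A node of an *algebraic computation tree* performs one of $+,-,\times,/$, takes a $q$-th root of a nonnegative number, or branches on a sign. Operands are inputs, real constants or earlier results, and every operation must be defined on all inputs that reach it. Root indices are at most a constant $q_0$, which is at least the denominator of $\tau$. The cost of a tree is its depth.

A *randomized tree* is a finite distribution over trees that answers each input correctly with probability at least $2/3$. Its depth is the largest of their depths. Hidden constants may depend on $\tau$, $q_0$ and $r$, and we assume $n,d\ge16$.

A *tensor* is a finite family of matrices of one format, or equivalently of bilinear forms. Its *rank* is the least number of rank-one matrices whose span contains the family. Its *border rank* $\underline R$ is the least $s$ for which it is a limit of tensors of rank at most $s$. Border rank is subadditive and does not increase under linear substitutions.

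Let $\langle a,b,c\rangle$ be the tensor of the product of an $a\times b$ matrix and a $b\times c$ matrix. Let $\omega(1,r,1)$ be the exponent of $\langle n,n^r,n\rangle$, which is the same over $\mathbb R$ and $\mathbb C$, and put $\omega=\omega(1,1,1)$. For $m\ge2$, the theorems of Bini and Schönhage [5, Chapter 15] give

$$\underline R\langle m,d',m\rangle\ge m^{\omega(1,r,1)}\ \text{ if } d'\ge m^r,\qquad\quad \underline R\bigl(\langle m,m,m\rangle^{\oplus B}\bigr)\ge Bm^\omega. \tag{1}$$

Recent preprints [18, 20, 22] determine these exponents exactly. We use their results as stated in [21]:

$$\omega=\tfrac94,\qquad\quad \omega(1,r,1)=1+r+\tfrac1{4r}\quad(r\ge1). \tag{2}$$

We need (2) only to turn exponents into numbers. Theorems 1, 2 and 4 do not depend on it.

We also use the Tarski–Seidenberg *transfer principle* [4]: a first-order statement with real parameters holds over $\mathbb R$ if and only if it holds over any real closed extension. In particular, semialgebraic functions extend to such fields, and a tree keeps its correctness and its error bound there.

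### 1.2 Our Results

Each lower bound in Theorems 1 and 2 holds for both Closest Pair and Closest Pair Decision.

**Theorem 1.** *Let $\tau>1$ be a fixed rational number that is not an integer. Every randomized tree for $L_\tau$ Closest Pair has depth $\Omega(nd\min\{n,d\})$. In particular, for $d\ge n$ the complexity is $\Theta(n^2d)$.*

**Theorem 2.** *Let $\tau\ge2$ be a fixed integer. Every deterministic tree for $L_\tau$ Closest Pair has depth*
$$\Omega\bigl(n^{\omega(1,r,1)}\bigr)\ \text{ if } d=\lceil n^r\rceil \text{ for a fixed } r\ge1,\qquad\quad \Omega\bigl(nd^{\,\omega-1}\bigr)\ \text{ if } d\le n.$$
*The same bounds, divided by $\log n$, hold for randomized trees.*

For even $\tau$, the binomial expansion gives all distances in $O(n^{\omega(1,r,1)+\varepsilon})$ steps, for any $\varepsilon>0$ [13]. So the first exponent is exact. Substituting (2) gives the following.

**Corollary 3.** *Given the theorem $\omega=9/4$ of [18], Euclidean Closest Pair for $n$ points in $\mathbb R^n$ has complexity $n^{9/4+o(1)}$ in both deterministic and randomized trees. Hence the Bentley–Shamos conjecture fails in this model.*

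For odd exponents we prove that the dominance product, which known algorithms use as a subroutine, also bounds the problem from below.

**Theorem 4.** *Let $\tau\ge3$ be a fixed odd integer and let $d\ge n$. If $L_\tau$ Closest Pair Decision has a deterministic tree of depth $T$, then the weighted dominance product of any $n$ points in $\mathbb R^d$ has border rank $O(T)$. For a randomized tree the bound is $O(T\log n)$.*

Using (2), the deterministic tree complexity of the decision problem for $d=n$ is as follows.

| $\tau$ | Lower bound | Upper bound |
|---|---|---|
| $\infty$ | | $O(n^2\log n)$ [10] |
| even | $\Omega(n^{9/4})$ | $O(n^{9/4+\varepsilon})$ |
| odd, at least 3 | $\Omega(n^{9/4})$ | $O(n^{2.589})$ |
| rational, not an integer | $\Omega(n^3)$ | $O(n^3)$ |

In this model, then, $L_2$ is polynomially harder than $L_\infty$.

Our bounds concern exact answers on real inputs. They do not apply to approximation, to inputs of bounded precision, or to machines with the floor function. We leave open the case $\tau=1$, and the exact exponents for odd $\tau$ and for $d=n^r$ with $r<1$.

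## 2 $L_\tau$ Closest Pair

Fix a rational $\tau>1$. It suffices to treat the decision problem. Indeed, a closest pair can be compared with $\delta$ in $O(d)$ further steps, and the bounds of Theorems 1 and 2 are $\Omega(nd/\log n)$.

We first encode many independent distance comparisons in one instance. The next observation lets us adjust one distance without affecting the others.

**Observation 5.** *There are an open interval $I\ni0$, a constant $c>0$, and an analytic semialgebraic curve $\pi:I\to\mathbb R^2$ such that*
$$\|\pi(t)\|_\tau^\tau=1\qquad\text{and}\qquad\|\pi(t)-(-1,0)\|_\tau^\tau=c-t .$$

*Proof.* For $0<s<1$, the point $(s,(1-s^\tau)^{1/\tau})$ has norm 1. The $\tau$-th power of its distance from $(-1,0)$ is $f(s)=(1+s)^\tau+1-s^\tau$. Since $\tau>1$, we have $f'>0$. Put $c=f(1/2)$ and $s=f^{-1}(c-t)$. ∎

Set
$$m=\lfloor\min\{n,d\}/8\rfloor,\qquad B=\lfloor n/(2m)\rfloor,\qquad d'=d-4m-1\ge d/4 .$$
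The instance has $B$ blocks, each with $m$ red and $m$ blue points. Let $E$ be the set of red–blue pairs that lie in a common block, so $|E|=Bm^2\ge nm/4$. Each block has its own variables, and we suppress the block index.

For $i,j\le m$ and $k\le d'$, fix real constants $a_{ik},b_{jk}$ with $a_{ik}\ne b_{jk}$. They will be chosen in later sections. Let $\xi$ denote the list of all variables $u_{ik},v_{jk}$. For $e=(i,j)\in E$, put
$$D_e(\xi)=\eta^\tau\sum_{k=1}^{d'}\bigl|a_{ik}-b_{jk}+u_{ik}-v_{jk}\bigr|^\tau, \tag{3}$$
where $\eta>0$ is small enough that every $D_e(0)$ lies in $I$.

**Lemma 6.** *There are a number $\delta>0$ and a family $S(\xi,t)$ of $n$ points in $\mathbb R^d$, defined for $t\in I^E$, such that*
$$\text{all distances in } S(\xi,t) \text{ exceed }\delta\quad\Longleftrightarrow\quad t_e<D_e(\xi)\ \text{ for every } e\in E .$$
*Every coordinate of every point is either an affine function of $\xi$ or a coordinate of some $\pi(t_e)$.*

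*Proof.* Choose $\beta\in(0,1)$ with $\mu:=(1-\beta)^\tau+(m-1)\beta^\tau<1$. This is possible because the expression equals 1 at $\beta=0$ and has derivative $-\tau$ there. Choose $\Lambda$ so large that
$$\delta^\tau:=2\mu\Lambda^\tau+m-1+c<2\Lambda^\tau .$$
We use four groups of coordinates.

1. In the first $d'$ coordinates, red point $i$ has the values $\eta(a_{ik}+u_{ik})$, and blue point $j$ has the values $\eta(b_{jk}+v_{jk})$.
2. The next $2m$ coordinates form $m$ planes. Red point $i$ is at $\pi(t_{ij})$ in plane $j$, for every $j$. Blue point $j$ is at $(-1,0)$ in plane $j$ and at the origin in the other planes.
3. In the next $2m$ coordinates, red point $i$ is $\Lambda(\mathbf e_i,\beta\mathbf 1)$ and blue point $j$ is $\Lambda(\beta\mathbf 1,\mathbf e_j)$. Here $\mathbf e_i$ and $\mathbf 1$ are the unit and all-ones vectors of $\mathbb R^m$.
4. In the last coordinate, each block and each of the $n-2mB$ remaining points receives a different multiple of $2\delta$. The remaining points are zero elsewhere.

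The fourth group separates any two points that do not share a block. The third separates points of the same color within a block, since it contributes $2\Lambda^\tau>\delta^\tau$. For $e\in E$, the $\tau$-th power of the distance is
$$D_e(\xi)+(m-1+c-t_e)+2\mu\Lambda^\tau=\delta^\tau+D_e(\xi)-t_e .$$
The lemma follows. ∎

### 2.1 Almost Tied Inputs

We now make all the gaps $g_e=D_e-t_e$ infinitesimal.

Order the field $F=\mathbb R(\xi)$ so that every variable is infinitesimal, and let $\widetilde F$ be its real closure. Then $D_e\in\widetilde F$. Choose positive reals $(w_e)_{e\in E}$ that are linearly independent over $\mathbb Q$. For $\gamma\in\mathbb Q^E$, give the monomial $g^\gamma=\prod_e g_e^{\gamma_e}$ the *weight* $\sum_e w_e\gamma_e$. Distinct monomials have distinct weights.

Let $K$ be the field of Hahn series $\sum_\gamma c_\gamma g^\gamma$, where $c_\gamma\in\widetilde F$ and the weights that occur form a well-ordered set. The *leading term* of a nonzero series is its term of least weight, and the sign of the series is the sign of that term's coefficient. The field $K$ is real closed, because $\widetilde F$ is real closed and $\mathbb Q^E$ is divisible [8]. For elements of $K$, we write $o(1)$ for any series whose terms all have positive weight.

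The partial derivatives with respect to $\xi$ extend uniquely to $\widetilde F$, and we apply them to $K$ coefficientwise. Write $\nabla$ and $\nabla^2$ for the resulting gradient and Hessian. Define $\partial_e=\partial/\partial g_e$ termwise. The entries of $\nabla$ and the operators $g_e\partial_e$ are derivations of $K$ that map $o(1)$ to $o(1)$.

From now on let $t_e=D_e-g_e$, and let $S=S(\xi,t)$ be the resulting point set over $K$. Let $S^{(e)}$ be obtained by replacing the single value $t_e$ with $D_e+g_e$. By Lemma 6 and transfer, the correct answer is "no" on $S$ and "yes" on every $S^{(e)}$.

Call $e$ *sensitive* for a deterministic tree if the tree answers differently on $S$ and $S^{(e)}$.

**Observation 7.** *For a correct deterministic tree, every $e\in E$ is sensitive. A randomized tree of depth $T$ yields both of the following:*

*(a) a deterministic tree of depth at most $T$ with at least $|E|/3$ sensitive pairs;*

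*(b) a deterministic tree of depth $O(T\log n)$ for which all pairs are sensitive.*

*Proof.* The first statement is immediate. A random tree is correct on both $S$ and $S^{(e)}$ with probability at least $1/3$, so averaging gives (a). The majority of $O(\log n)$ independent runs errs with probability less than $1/(|E|+1)$ on each input. Some choice of the runs is therefore correct on $S$ and on all the $S^{(e)}$, which gives (b). ∎

### 2.2 Differentiating a Computation Path

A *program* with $s$ gates is a sequence $y_1,\dots,y_s\in K$ in which each gate $y$ satisfies
$$P(\ell,y)=0\qquad\text{and}\qquad P_Y(\ell,y)\ne0 .$$
Here $\ell$ is a real affine combination of $\xi$, $t$ and earlier gates, and $P(X,Y)$ is a real polynomial of degree at most $\kappa$. Both $\ell$ and $P$ may vary from gate to gate, while the constant $\kappa$ depends only on $\tau$ and $q_0$. The program *computes* every real affine combination of $\xi$, $t$ and its gates.

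A square takes one gate, as does an inverse or a root of a nonzero element. A product takes two squares.

A coordinate of $\pi(t_e)$ also takes one gate. Use the irreducible polynomial $P$ that defines this algebraic function. Since $t_e$ is transcendental over $\mathbb R$, the polynomial $P(t_e,Y)$ is irreducible over $\mathbb R(t_e)$, and so its roots are simple.

For every $\mathbb R$-linear derivation $\partial$ of $K$, a gate obeys the chain rule
$$\partial y=y'\,\partial\ell,\qquad\partial y'=y''\,\partial\ell, \tag{4}$$
where $y'=-P_X(\ell,y)/P_Y(\ell,y)$ and $y''\in K$ do not depend on $\partial$.

The following lemma underlies all our lower bounds.

**Lemma 8.** *Let $E_0$ be the set of sensitive pairs of a deterministic tree of depth $T$. Some program with $O(T)$ gates computes elements $\Phi_e$, for $e\in E_0$, such that*
$$g_e\Phi_e=\alpha_e+o(1),\qquad\alpha_e\in\mathbb R\setminus\{0\}. \tag{5}$$
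*Moreover, the matrix $N=(g_eg_f\,\partial_f\Phi_e)_{e,f\in E_0}$ is invertible, and no entry of $N^{-1}$ has a term of negative weight.*

*Proof.* Follow the path of $S$. Let $h_1,\dots,h_\nu$, with $\nu\le T$, be the nonzero values whose sign is tested or whose root is taken. Let $g^{\gamma_l}$ be the leading monomial of $h_l$.

We claim that every $e\in E_0$ has $\gamma_{l,e}\ne0$ for some $l$. Suppose not. Let $K_e$ be the subfield of series in which $g_e$ has only integer exponents. The substitution $g_e\mapsto-g_e$ is an automorphism $\iota$ of $K_e$.

We first check that $\iota$ takes $S$ to $S^{(e)}$. Taylor's formula with remainder transfers to $K$, and the weights of the remainders tend to infinity. Hence, for each $f\in E$,
$$\pi(D_f\mp g_f)=\sum_{j\ge0}\pi^{(j)}(D_f)\,(\mp g_f)^j/j!,$$
with coefficients in $\widetilde F$. So the coordinates of $S$ lie in $K_e$, and their images under $\iota$ are the coordinates of $S^{(e)}$.

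Next we show, by induction along the path, that $S^{(e)}$ follows the same path, and that each value $z$ computed on $S$ lies in $K_e$ and becomes $\iota(z)$ on $S^{(e)}$.

- Arithmetic operations commute with $\iota$, and zero values remain zero.
- A nonzero tested value keeps its sign, because its leading monomial does not involve $g_e$.
- A nonzero radicand has the form $z=c_0g^\gamma(1+z_0)$, with $c_0>0$, $\gamma_e=0$ and $z_0=o(1)$. Its root is $c_0^{1/q}g^{\gamma/q}\sum_j\binom{1/q}{j}z_0^j$, which lies in $K_e$. The image of this root under $\iota$ is positive, so it is the root of $\iota(z)$.

Thus both inputs reach the same leaf. This contradicts $e\in E_0$ and proves the claim.

By the claim, we can choose reals $\lambda_1,\dots,\lambda_\nu$ such that $\alpha_e:=\sum_l\lambda_l\gamma_{l,e}$ is nonzero for all $e\in E_0$. Define
$$\Phi_e=\sum_l\lambda_l\,\frac{\partial_eh_l}{h_l}.$$
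Since $g_e\partial_eh_l/h_l=\gamma_{l,e}+o(1)$, equation (5) holds. Applying $g_f\partial_f$ to (5) gives $N=-\operatorname{diag}(\alpha)+o(1)$. The assertions about $N$ follow.

It remains to compute the $\Phi_e$, which we do by the method of Baur and Strassen [1]. The path reads at most $2T$ input coordinates. So a program with $s=O(T)$ gates computes all its values and all the $1/h_l$.

For a derivation $\partial$, write $\sum_l\lambda_l\,\partial h_l/h_l$ as a linear combination of the derivatives of $\xi$, $t$ and $y_1,\dots,y_s$. Its coefficients are real linear combinations of the $1/h_l$, so they are already computed. Now eliminate $\partial y_s,\dots,\partial y_1$ in this order, using (4). Each elimination takes $O(1)$ new gates, to compute $y'$ and multiply it by the current coefficient of $\partial y$.

At the end only the derivatives of $\xi$ and $t$ remain, with computed coefficients that do not depend on $\partial$. The derivation $\partial_e$ sends $t_e$ to $-1$ and annihilates $\xi$ and the other $t_f$. Hence the coefficient of $\partial t_e$ is $-\Phi_e$. ∎

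## 3 $L_\tau$ Closest Pair with Fractional $\tau$

We first show that a short computation path forces the tied distances to have low algebraic degree.

**Lemma 9.** *In the setting of Lemma 8, let $F_1=F(D_f:f\notin E_0)$ and $F_2=F(D_e:e\in E)$. Then $[F_2:F_1]\le2^{O(T)}$.*

*Proof.* Let $y_1,\dots,y_s$ be the program of Lemma 8. Put
$$L=F_1\bigl(g_f\ (f\notin E_0),\ \Phi_e\ (e\in E_0)\bigr).$$
This field contains $\xi$ and every $t_f$ with $f\notin E_0$.

Treat $(t_e)_{e\in E_0}$ and $y_1,\dots,y_s$ as unknowns. They satisfy a square polynomial system over $L$. It consists of the $s$ gate equations, and of $|E_0|$ affine equations stating that the outputs equal the $\Phi_e$.

This solution is nonsingular. To see this, let $(\dot t,\dot y)$ lie in the kernel of the Jacobian, and put $\partial=-\sum_{e\in E_0}\dot t_e\partial_e$. Then $\partial t_e=\dot t_e$. The linearized gate equations determine $\dot y$ from $\dot t$, so $\dot y_l=\partial y_l$ by (4). The remaining equations then say that $\partial\Phi_e=0$ for all $e\in E_0$. Since $N$ is invertible, $\dot t=0$, and hence $\dot y=0$.

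By Bézout's inequality, the system has at most $\kappa^s$ isolated solutions over an algebraically closed field. Our solution is therefore algebraic over $L$, and all its conjugates are among these solutions. Thus
$$[L(t):L]\le\kappa^s .$$

We now pass to leading coefficients. The leading term of $\Phi_e$ is $\alpha_eg_e^{-1}$. So distinct monomials in the generators $g_f,\Phi_e$ of $L$ have distinct leading monomials, and their leading coefficients are real. It follows that every nonzero element of $L$ has its leading coefficient in $F_1$.

The $D_e$ are algebraic over $F$, so $F_2$ has a basis $Q_1(D),\dots,Q_M(D)$ over $F_1$ in which each $Q_i$ is a monomial. Note that $Q_i(t)=Q_i(D)+o(1)$. A nontrivial linear relation among the $Q_i(t)$ over $L$ would give, in its terms of least weight, a nontrivial relation among the $Q_i(D)$ over $F_1$. Hence the $Q_i(t)$ are linearly independent over $L$, and $M\le\kappa^s=2^{O(T)}$. ∎

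Now let $\tau=p/q$ in lowest terms, with $q\ge2$. Take $a_{ik}=1$ and $b_{jk}=0$ in (3). For $e=(i,j)$ we then have
$$D_e=\eta^\tau\sum_{k=1}^{d'}\rho_{e,k}^{\,p},\qquad\text{where }\ \rho_{e,k}=(1+u_{ik}-v_{jk})^{1/q}.$$

**Lemma 10.** *For this choice, $[F_2:F_1]\ge q^{d'|E_0|}$.*

*Proof.* The $d'|E|$ radicands are irreducible polynomials, and no two are proportional. By Kummer theory, $\mathbb C(\xi,\rho)$ is a Galois extension of $\mathbb C(\xi)$ of degree $q^{d'|E|}$. Its automorphisms multiply the $\rho_{e,k}$ by arbitrary $q$-th roots of unity $\zeta_{e,k}$.

Since $\gcd(p,q)=1$, the elements $\rho_{e,k}^{\,p}$ transform by distinct characters of the Galois group. They are therefore linearly independent. An automorphism that fixes every $D_e$ must then satisfy $\zeta_{e,k}^{\,p}=1$ for all $e$ and $k$, so it is the identity.

Thus the $D_e$ generate the whole extension, and $[F_2:F]\ge q^{d'|E|}$. On the other hand, $F_1$ lies in the field generated over $F$ by the $\rho_{f,k}$ with $f\notin E_0$. So $[F_1:F]\le q^{d'(|E|-|E_0|)}$. Dividing the two bounds proves the lemma. ∎

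Given a randomized tree of depth $T$, apply Lemmas 9 and 10 to the tree of Observation 7(a). We get $q^{d'|E|/3}\le2^{O(T)}$, and hence
$$T=\Omega(d'|E|)=\Omega(nd\min\{n,d\}).$$
Brute force matches this bound when $d\ge n$. This proves Theorem 1.

## 4 $L_\tau$ Closest Pair with Integer $\tau$

Let $\tau\ge2$ be an integer. Since $a_{ik}\ne b_{jk}$ and $\xi$ is infinitesimal, the signs inside (3) are fixed, and each $D_e$ is a polynomial. The degree argument now gives nothing, so we use second derivatives.

**Lemma 11.** *If every $e\in E$ is sensitive for a deterministic tree of depth $T$, then the real tensor $(\nabla^2D_e(0))_{e\in E}$ has border rank $O(T)$.*

*Proof.* Take the program of Lemma 8, with $s=O(T)$ gates. Let $\mathcal V$ be the $K$-span of the $s$ matrices $(\nabla\ell)(\nabla\ell)^{\mathsf T}$, where $\ell$ ranges over the arguments of the gates. Each of these matrices has rank at most one. For $z\in K$, define
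$$H(z)=\nabla^2z+\sum_{f\in E}(\partial_fz)\,\nabla^2D_f .$$

The map $H$ is $\mathbb R$-linear, and it vanishes on constants and on the variables $\xi$. It also vanishes on $t_e=D_e-g_e$, because its two terms cancel. For a gate $y$ with argument $\ell$, the chain rule (4) gives
$$H(y)=y'\,H(\ell)+y''\,(\nabla\ell)(\nabla\ell)^{\mathsf T}.$$
By induction, $H(z)\in\mathcal V$ for every $z$ that the program computes.

In particular, for each $e\in E$,
$$g_eH(\Phi_e)=\nabla^2(g_e\Phi_e)+\sum_{f\in E}N_{ef}\,g_f^{-1}\nabla^2D_f\ \in\ \mathcal V .$$
The first term is $o(1)$ by (5), since $\alpha_e$ is a real constant. Apply $N^{-1}$ to these relations, and multiply the relation with index $f$ by $g_f$. We obtain
$$\nabla^2D_f+o(1)\in\mathcal V\qquad\text{for every } f\in E .$$

Since $\xi$ is infinitesimal, $\nabla^2D_f$ is infinitesimally close to $\nabla^2D_f(0)$. So for every real $\varepsilon>0$, some tensor over $K$ of rank at most $s$ is entrywise within $\varepsilon$ of $(\nabla^2D_f(0))_{f\in E}$. By transfer, the same holds over $\mathbb R$. ∎

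Keep only the rows of each Hessian indexed by $u$-variables and the columns indexed by $v$-variables. After dividing by $-\eta^\tau\tau(\tau-1)$, Lemma 11 says that the family of bilinear forms
$$\sum_{k=1}^{d'}|a_{ik}-b_{jk}|^{\tau-2}\,u_{ik}v_{jk},\qquad(i,j)\in E, \tag{6}$$
has border rank $O(T)$.

For $a_{ik}=1$ and $b_{jk}=0$, this family is $\langle m,d',m\rangle^{\oplus B}$. We apply (1) in two ways.

- If $d=\lceil n^r\rceil$ with $r\ge1$, then $m=\Theta(n)$ and $d'\ge m^r$. Hence $T=\Omega(n^{\omega(1,r,1)})$.
- If $d\le n$, then $m=\Theta(d)$, $d'\ge m$ and $B=\Theta(n/d)$. Hence $T=\Omega(nd^{\,\omega-1})$.

For a randomized tree we use Observation 7(b), which replaces $T$ by $O(T\log n)$. This proves Theorem 2.

## 5 Dominance Products

For odd $\tau\ge3$, the coefficients in (6) record the order of $a_{ik}$ and $b_{jk}$. We extract this order by finite differences.

*Proof of Theorem 4.* We may assume that $n$ is large in terms of $\tau$. Replace the coordinates of $p_1,\dots,p_n$ by integer ranks, giving equal values equal ranks. This does not change the weighted dominance product.

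Since $d\ge n$, we have $m=\Theta(n)$. The product is therefore a sum of $O(1)$ pieces, each involving at most $m$ indices $i$, at most $m$ indices $j$, and at most $d'/(\tau-1)$ coordinates $k$. It suffices to bound the border rank of one piece.

We use a single block of our construction. Represent each coordinate $k$ by $\tau-1$ coordinates $(k,l)$, for $0\le l\le\tau-2$, and put
$$a_{i,(k,l)}=2\tau\,p_i[k]+l,\qquad b_{j,(k,l)}=2\tau\,p_j[k]+\tau .$$
Choose the unused constants arbitrarily, subject to $a_{ik}\ne b_{jk}$, and set their variables to zero in (6).

Let $\sigma_{ijk}$ be $1$ if $p_i[k]\le p_j[k]$, and $-1$ otherwise. Write $x=2\tau(p_i[k]-p_j[k])-\tau$. The difference $a_{i,(k,l)}-b_{j,(k,l)}$ equals $x+l$, which is nonzero and has sign $-\sigma_{ijk}$ for every $l$. As $\tau-2$ is odd,
$$|x+l|^{\tau-2}=-\sigma_{ijk}\,(x+l)^{\tau-2}.$$

In (6), substitute
$$u_{i,(k,l)}=(-1)^{\tau-2-l}\binom{\tau-2}{l}u_{ik},\qquad v_{j,(k,l)}=v_{jk}.$$
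The finite difference of order $\tau-2$ of the polynomial $x^{\tau-2}$ is $(\tau-2)!$. So the forms become
$$-(\tau-2)!\sum_k\sigma_{ijk}\,u_{ik}v_{jk},$$
and this family has border rank $O(T)$.

By Section 4, the family $\sum_ku_{ik}v_{jk}$ has border rank $O(T)$ as well. Our piece of the weighted dominance product is $\sum_k\frac12(1+\sigma_{ijk})u_{ik}v_{jk}$, so subadditivity gives the required bound. Observation 7(b) handles randomized trees. ∎

We finish with the upper bound quoted in Section 1.2, which follows from known algorithms. Expanding $(p_j[k]-p_i[k])^\tau$ shows that $\tau+1$ weighted dominance products and their transposes give the $\tau$-th powers of all distances. Tied coordinates contribute zero, so ties may be broken arbitrarily.

The algorithm of [10, 17, 23] computes each such product once its unit entries are replaced by the weights. With buckets of size $s$, it performs one product of shape $\langle n,nd/s,n\rangle$ and $O(nds)$ further steps, after sorting. For $d=n$, take $s=n^{2-r}$ with $r=(3+\sqrt7)/4$. By (2), both costs then have exponent $4-r<2.589$.
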